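\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hs}{\mathscr{H}}
\newcommand{\Y}{\mathscr{Y}}
\newcommand{\K}{\mathscr{K}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\Nb}{\mathscr{N}}
\newcommand{\Att}{\mathscr{A}}
\newcommand{\Pol}{\mathscr{P}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{\bf Sharp exponential convergence of the moment-SOS hierarchy for quasi-dissipative evolution equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the infinite-dimensional moment-SOS hierarchy propagates any probability measure on a smooth enough Sobolev ball through a semilinear polynomial evolution equation with an error that is exponentially small in the algebraic degree $r$, plus a discretization error. The constants do not depend on the number of modes, and there is no smallness condition. On a horizon $T$ the rate is $\exp(-c\,r\,e^{-aT})$, where $a>0$ is the quasi-dissipativity constant. This rate is optimal among all methods that use the initial moments up to degree $r$. For parabolic equations with a global attractor, such as the two-dimensional Navier-Stokes equations, the required degree grows with $T$ at an exponential rate equal to the positive part of the maximal Lyapunov exponent. As a consequence of the first result, non-convex optimization over the initial data converges at the dimension-free rate $O(r^{-2})$.
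\end{abstract}

\section{Introduction}

The \emph{moment-SOS hierarchy} replaces a non-convex problem by a linear problem on measures, and approximates the latter by semidefinite programs in finitely many moments \cite{hkl20}. Two questions decide whether this is useful. The first is whether the linear problem has spurious solutions, that is, a relaxation gap. The second is how many moments are needed.

For non-linear partial differential equations (PDEs), the first question has been answered in several settings. With measures on finite-dimensional sets, there is no gap for scalar conservation laws \cite{mwhl20} or for a class of semilinear parabolic equations \cite{lffhk26}. With measures on function spaces, Henrion, Infusino, Kuhlmann and Vinnikov \cite{hikv23} introduced a hierarchy indexed by an algebraic and a harmonic degree, and proved its convergence assuming that there is no gap. See \cite{hr24} for static problems. Chhatoi, Henrion, Marx and Seguin \cite{chms24}, whose paper is our starting point, treated operators that are quasi-dissipative with constant $a$. They exclude a gap by showing that the Liouville equation expands the Wasserstein distance by at most $e^{at}$, and they leave the convergence analysis of the hierarchy aside. Their argument couples two measures, so it does not apply to the feasible points of a relaxation, which are not measures.

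On the second question we know of no result for these hierarchies of evolution equations. For the control of ordinary differential equations, logarithmic and algebraic rates are available \cite{khj17,stl24}. They deteriorate with the dimension of the state, and they do not survive the limit of infinitely many modes.

In this paper we show that the constant $a$ also answers the second question. Given an initial measure $\mu_0$ and a polynomial observable $\phi$, \emph{every} feasible point of the relaxation of algebraic degree $r$ and harmonic degree $h$ gives the expectation of $\phi$ at time $T$ with error at most
\[
Ce^{bT}\left(\exp(-c\,r\,e^{-aT})+h^{-\nu/4}\right).
\]
Here $a>0$, and $\nu$ grows linearly with the smoothness of the data. Quasi-dissipativity is needed only along the true solutions. Other solutions may blow up, as they do for the Fisher-KPP equation studied in \cite{chms24}. Thus a degree of order $e^{aT}\log(1/\epsilon)$ suffices for a small error $\epsilon$, and we show that it is necessary for the Allen-Cahn equation. For each equation with a smooth global attractor, we identify the exact growth rate of the required degree as the positive part of the maximal Lyapunov exponent. We also deduce a rate $O(r^{-2})$ for global optimization over the initial data.

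Determining low moments from a truncated chain of moment equations is the \emph{closure problem} of statistical fluid mechanics. Setting the high moments to zero is Carleman linearization, whose convergence theory requires a short horizon or a weak nonlinearity \cite{fp17,l21}. See \cite{bc26} for recent bounds. Fursikov \cite{f91} closed the chain at large Reynolds numbers by a sequence of extremal problems, for which Fursikov and Imanuvilov \cite{fi95} obtained an exponential rate. So the existence of some exponentially convergent closure is not new. Kraichnan \cite{k80} proposed to close the chain by realizability inequalities. This is what the moment-SOS hierarchy does (see \cite{cf22} in finite dimension), and it has the advantage of giving certified two-sided bounds. To our knowledge, neither a rate for this closure nor the sharp dependence of a closure on the horizon was known for PDEs.

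The proofs use several known ideas. The neglected modes are treated as a bounded input, as in \cite{gc12}. Our Positivstellensatz is an anisotropic version of the kernel method of \cite{ff21,ls23}, and the anisotropic complex domains come from parametric approximation \cite{cd15}. Gaussian cutoffs are a classical device in analytic microlocal analysis, and rounding by conditioning goes back to \cite{brs11}. The main new step is a barrier argument that confines pseudo-moments to a thin tube around the true solutions. It uses positivity to restart after each unit of time, so that a constant factor is lost in the error and not in the degree.

The paper is organized as follows. Section \ref{sec:eq} describes the equations and Section \ref{sec:ex} gives examples. Section \ref{sec:rel} defines the relaxations. Section \ref{sec:main} states and proves the main result, Theorem \ref{thm:main}. Section \ref{sec:sharp} proves that it is sharp, and Section \ref{sec:opt} treats optimization. Limitations are discussed in Section \ref{sec:concl}. The lemmas are proved in the Appendix.

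\section{Semilinear quasi-dissipative equations}\label{sec:eq}

Let $\Hs$ be a real Hilbert space with norm $|\cdot|$ and orthonormal basis $(e_k)_{k\ge1}$. Write $z_k=\langle z,e_k\rangle$, and let $P_h$ be the projection on the first $h$ modes. For $s\in\R$, let $\Hs_s$ be the space with norm $|z|_s^2=\sum_k k^{2s}|z_k|^2$, and let $\Hs_s^\C$ be its complexification. The open $\rho$-neighborhood in $\Hs^\C$ of a set $\Omega$ is denoted by $\Omega^{+\rho}$. A function $F$ of a complex argument is called \emph{real} if $F(\bar z)=\overline{F(z)}$.

We study the equation
\begin{equation}\label{ode}
\dot y=f(y):=Ay+g(y),\qquad t\in[0,T],\quad T\ge1,
\end{equation}
under the following standing assumption.

\begin{assumption}[Semilinear polynomial operator]\label{ass}
There are $m\ge1$, $m'\in[0,m]$, $\gamma\in[0,1)$ and an integer $D\ge1$ such that, for every $s\ge0$:
\begin{itemize}
\item $A$ is bounded from $\Hs_{s+m}$ to $\Hs_s$ and generates a strongly continuous semigroup on $\Hs_s$, with $|e^{tA}z|_s\le C_st^{-\gamma}|z|_{s-m'}$ for $0<t\le1$;
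\item $g$ is a continuous polynomial map of degree at most $D$ from $\Hs_s$ to $\Hs_{s-m'}$.
\end{itemize}
\end{assumption}

Let $S(t)$ be the maximal flow, and let $S'(t,z)$ be its derivative at $z$. Picard iteration in the Duhamel formula gives the following standard facts \cite{h81}. For each ball of $\Hs_s^\C$ there is a time interval on which $S(t)$ is a holomorphic, uniformly bounded map from this ball to $\Hs_s^\C$. It is continuous in $t$ and commutes with conjugation. Since $f$ is a polynomial from $\Hs_{s+m}$ to $\Hs_s$ for all $s\ge0$, the $i$-th time derivative of these solutions is continuous and uniformly bounded in $\Hs^\C_{s-im}$ whenever $im\le s$.

We use quasi-dissipativity only through its effect on the linearized flow.

\begin{definition}[Stability]
Let $a\ge0$ and $M\ge1$. A set $\K\subset\Hs$ is $(a,M)$-stable on $[0,T]$ if every solution $y$ issued from $\K$ exists on $[0,T]$ and satisfies
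\[
|y(t)|\le M,\qquad \|S'(t-t',y(t'))\|\le Me^{a(t-t')},\qquad 0\le t'\le t\le T.
\]
\end{definition}

Suppose that the solutions issued from $\K$ are uniformly bounded in $\Hs_m$ and that
\begin{equation}\label{qd}
\langle \xi,f'(y(t))\xi\rangle_*\le a|\xi|_*^2,\qquad \xi\in\Hs_m,
\end{equation}
for some scalar product $\langle\cdot,\cdot\rangle_*$. This is the infinitesimal form of the quasi-dissipativity condition $\langle y_1-y_2,f(y_1)-f(y_2)\rangle_*\le a|y_1-y_2|_*^2$ of \cite{chms24}. By Gr\"onwall's lemma, the linearized flow grows at most like $e^{at}$ in the norm $|\cdot|_*$. If this is the norm of $\Hs$, then $\K$ is $(a,M)$-stable, with $M$ depending on the bound on the solutions but not otherwise on $T$. The same holds for a weaker norm if the linearized flow is smoothing, meaning $|S'(1,y(t))\xi|\le C|\xi|_*$: it suffices to apply this bound on the last unit of time.

\section{Examples}\label{sec:ex}

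We work on the torus $\mathbb T^d$ of unit volume, with $\Hs=H^{s_0}$ for an integer $s_0>d/2$ and the normalized real Fourier basis ordered by frequency. Then $\Hs_s=H^{s_0+ds}$ with equivalent norms, and these spaces are algebras. Below, $\beta$ is a large exponent.

\subsection{Reaction-diffusion}\label{sec:rd}

Let $f(y)=\Delta y+G(y)$, where $G$ is a polynomial with $G(y_{\min})\ge0\ge G(y_{\max})$. Assumption \ref{ass} holds with $m=2$ and $m'=\gamma=0$. Let $\K$ be a bounded subset of $\Hs_\beta$ consisting of functions with values in $[y_{\min},y_{\max}]$. By the maximum principle and parabolic regularity, the solutions keep their values in this interval and stay bounded in $\Hs_\beta$ for all times. Inequality \eqref{qd} holds in $L^2$ with
\[
a=\max\Big(0,\max_{[y_{\min},y_{\max}]}G'\Big),
\]
and the linearized flow is smoothing. Hence $\K$ is $(a,M)$-stable on every horizon, with the same $M$. For the Fisher-KPP nonlinearity $G(y)=\epsilon y(1-y)$ of \cite{chms24}, this gives $a=\epsilon$.

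\subsection{The Navier-Stokes equations}

For $d\in\{2,3\}$, restrict to divergence-free fields of zero mean, with any viscosity and a smooth force. Assumption \ref{ass} holds with $m=1$, $m'=1/d$ and $\gamma=1/2$. Inequality \eqref{qd} holds in $L^2$ with $a=\sup\|\nabla y(t)\|_\infty$. For $d=2$, bounded subsets of $\Hs_\beta$ have bounded orbits \cite{t97}, so $a$ and $M$ do not depend on $T$. For $d=3$, the results apply on any horizon on which the solutions issued from $\K$ remain bounded in $\Hs_\beta$.

\subsection{Other equations}

On a fixed horizon, every set whose solutions are uniformly bounded is $(a,M)$-stable for some $a$ and $M$, by Cauchy estimates and the chain rule. Exponential convergence therefore also holds for the Kuramoto-Sivashinsky equation, and for equations without smoothing, such as the cubic Schr\"odinger equation as long as its solutions stay smooth.

\section{Linear measure formulation and pseudo-solutions}\label{sec:rel}

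Fix an integer $\nu\ge1$, a radius $R>0$, and
\[
\beta\ge(\nu+2)(m+1)+3,\qquad \Y:=\{z:|z|_\beta\le R\}.
\]
Let $\mu_0$ be a probability measure whose solutions stay in $\Y$. The statistical solution $\mu_t=S(t)_\#\mu_0$ satisfies the Liouville equation
\[
\int p(T,\cdot)\,d\mu_T-\int p(0,\cdot)\,d\mu_0=\int_0^T\!\!\int(\partial_tp+\partial_zp\cdot f)\,d\mu_t\,dt
\]
for all polynomials $p$ in $t$ and finitely many modes.

Keeping only $h$ modes creates a residual. In \cite{chms24} its norm is minimized. We bound it instead, in order to obtain a true relaxation. Let $C_f>0$ be a Lipschitz constant of $f$ from $(\Y,|\cdot|_m)$ to $\Hs$. For $y\in\Y$, put $z=P_hy$. Since $|y-z|_m\le h^{m-\beta}|y-z|_\beta$, we have
\[
P_hf(y)=P_hf(z)+C_fh^{m-\beta}w,\qquad w\in\R^h,\quad |z|_\beta^2+|w|^2\le R^2.
\]
In the variables $(t,z,w)\in\R\times\R^h\times\R^h$, set
\[
\chi_0=t(T-t),\qquad \chi_1=R^2-|z|_\beta^2-|w|^2.
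\]
Let $Q(r,q)$ be the cone of sums of terms $\chi_0^i\chi_1^jp^2$, with $i,j\in\{0,1\}$, each of degree at most $r$ in $(z,w)$ and at most $q$ in $t$. Let $Q(r)$ be the same cone without the variables $t$ and $w$.

\begin{definition}[Pseudo-solution]
Let $r\ge2D$ and $h\ge1$. A pseudo-solution of degree $(r,h)$ is a triple of linear functionals $(\ell^0,\ell,\ell^T)$. The functional $\ell$ acts on polynomials of degree at most $r$ in $(z,w)$ and $h$ in $t$, and it is nonnegative on $Q(r,h)$. The functionals $\ell^0,\ell^T$ act on polynomials of degree at most $r$ in $z$, and they are nonnegative on $Q(r)$. Moreover $\ell^0(1)=1$ and
\begin{equation}\label{liou}
\ell^T(p(T,\cdot))-\ell^0(p(0,\cdot))=\ell\Big(\partial_tp+\sum_{k\le h}\partial_{z_k}p\,\big(f_k(z)+C_fh^{m-\beta}w_k\big)\Big)
\end{equation}
for all $p(t,z)$ of degree at most $h$ in $t$ and $r-D$ in $z$. The pseudo-solution is \emph{issued from} $\mu_0$ if $\ell^0(p)=\int p(P_hz)\,d\mu_0(z)$.
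\end{definition}

Pseudo-solutions form the feasible set of a semidefinite program. Taking $p=1$ and $p=t$ gives $\ell^T(1)=1$ and $\ell(1)=T$.

An \emph{observable} is a continuous polynomial $\phi$ on $\Hs$ of degree at most $D$, bounded by one on the unit ball. There is no loss of generality, since $D$ can be increased. We write $\ell^T(\phi)$ for the value of $\ell^T$ on the restriction of $\phi$ to $P_h\Hs$.

The statistical solution yields a pseudo-solution with $\ell^T(\phi)=\int\phi\circ P_h\,d\mu_T$. Hence the infimum and supremum of $\ell^T(\phi)$ over the pseudo-solutions issued from $\mu_0$, widened by $\operatorname{Lip}(\phi|_\Y)Rh^{-\beta}$, enclose $\int\phi\,d\mu_T$.

\section{Main result: exponential convergence}\label{sec:main}

Put
\[
\kappa:=e^{aT}\ \text{ if }a>0,\qquad \kappa:=T^2\ \text{ if }a=0.
\]
The letters $C,c,b$, with or without indices, denote positive constants that depend only on $f,D,\nu,\beta,R,C_f,a,M$. In particular they do not depend on $T,r,h,\mu_0$ or $\phi$.

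\begin{theorem}\label{thm:main}
Let $\mu_0$ be a probability measure concentrated on a set $\K\subset\Y$ that is $(a,M)$-stable on $[0,T]$. For every observable $\phi$ and every pseudo-solution of degree $(r,h)$ issued from $\mu_0$,
\begin{equation}\label{main}
\Big|\ell^T(\phi)-\int\phi(S(T)z)\,d\mu_0(z)\Big|\le Ce^{bT}\Big(e^{-cr/\kappa}+h^{-\nu/4}\Big).
\end{equation}
\end{theorem}

Accuracy $\epsilon$ is thus reached with $r=O(\kappa(T+\log(1/\epsilon)))$. For fixed $T$, the semidefinite program has size $\exp(O(\log^2(1/\epsilon)))$.

The function $\phi\circ S(T-t)$ would be an exact test function. However, it is not a polynomial, and it is controlled only within a distance of order $1/\kappa$ from the true solutions. A pseudo-solution has no support, so we must prove algebraically that it gives almost no weight to the rest of $\Y$. We first state five lemmas, which are proved in the Appendix.

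\subsection{A complex tube around the solutions}

From now on $s:=1+(\nu+1)m$, so that $\beta\ge s+m+\nu+4$. Choose $\tau_0\in(0,1]$ such that $S(t)$, for $t\le2\tau_0$, is holomorphic and bounded on the ball of radius $M+2R+3$, both in $\Hs^\C$ and in $\Hs_s^\C$. Let
\[
J=\lceil T/\tau_0\rceil,\qquad \tau=T/J\in[\tau_0/2,\tau_0],\qquad t_j=j\tau,\qquad \Phi=S(\tau).
\]

\begin{lemma}[Tube]\label{lem:tube}
There is $c_1\le1$ such that the following holds with $\delta=c_1/\kappa$. If $\K$ is $(a,M)$-stable on $[0,T]$, then the sets
\[
\Omega_0=\K^{+\delta},\qquad \Omega_{j+1}=\Phi(\Omega_j^{+2\delta})
\]
are well defined, and $v_j:=\phi\circ\Phi^{J-j}$ is holomorphic and bounded by $C$ on $\Omega_j^{+6\delta}$ for $0\le j\le J$.
\end{lemma}

\begin{lemma}[Entire cutoffs]\label{lem:cut}
Let $L\ge2$ be an integer and $\rho>0$. Let $\Omega\subset\Hs^\C$ be invariant under conjugation, and let $v$ be real, holomorphic and bounded by one on $\Omega^{+4\delta}$. Put $E(z)=\exp(32L|\im z|_1^2/\delta^2)$. There is a real entire function $V$ on $\Hs^\C$ such that, whenever $|z|_1\le\rho$ and $|\im z|_1\le\delta/12$,
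\begin{align*}
|V(z)|&\le2E(z),\\
|V(z)-v(z)|&\le4e^{-L}E(z)&&\text{if }z\in\Omega,\\
|V(z)|&\le4e^{-L}E(z)&&\text{if }z\notin\Omega^{+2\delta}.
\end{align*}
\end{lemma}

\subsection{A dimension-free calculus for pseudo-solutions}

We use the coordinates $x_k=k^\beta z_k/R$, $k\le h$, in which $P_h\Y$ is the unit ball. Let $\eta\in(0,1]$ and $K=\lceil(3/\eta)^{1/2}\rceil$. An index $k\le h$ is \emph{low} if $k\le K$, and \emph{high} otherwise. Define
\begin{align*}
U&=\{x\in\C^h:\ \operatorname{dist}(x_k,[-1,1])<\eta k^3\text{ for all }k\},\\
X&=\{x\in\C^h:\ x_k\in[-1,1]\text{ for low }k,\ \ |x_k|\le\eta k^3/3\text{ for high }k\}.
\end{align*}
The set $X$ is convex, and $[-1,1]^h\subset X\subset U$. We regard both sets as subsets of $\Hs^\C$. The norms $\|\cdot\|_X$ and $\|\cdot\|_U$ are suprema over these sets, and also over $t\in[0,T]$ for functions of time.

For $N\ge1$, let $\Pol(N,q)$ be the space of real polynomials in $(t,x)$ of degree at most $q$ in $t$, of degree at most $n_k:=8N(1+1/(\eta k^3))$ in each low variable $x_k$, and of total degree at most $2N$ in the high variables. The parameters of $\Pol$ add under multiplication, and so do those of $Q$.

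\begin{lemma}[Positivstellensatz]\label{lem:pos}
There is an absolute constant $C_0$ such that
\[
5\|p\|_X\pm p\in Q(C_0N/\eta,\,C_0q)\qquad\text{for all }p\in\Pol(N,q).
\]
For $q=0$ this holds in $Q(C_0N/\eta)$. Moreover $1\pm x^\alpha\in Q(2|\alpha|)$ for every monomial.
\end{lemma}

\begin{lemma}[Approximation]\label{lem:app}
Suppose that $e^{-N}\le\eta^8$. There is a linear map $\Pi$ from real bounded holomorphic functions on $U$ to $\Pol(N,0)$ such that
\[
\|\partial_x^\alpha(F-\Pi F)\|_X\le Ce^{-N}\|\partial_x^{\alpha''}F\|_U,\qquad|\alpha|\le2,
\]
where $\alpha''$ is the part of the multi-index $\alpha$ in the high variables.
\end{lemma}

Consider the Hilbert cube $\B=\{z\in\Hs:|z_k|\le Rk^{-\beta}\text{ for all }k\}$, and let $\Nb$ be its open $3R\eta$-neighborhood in $\Hs_s^\C$. A \emph{test function} is a real function $F$ on $[0,T]\times\Nb$, holomorphic in $z$ and of class $C^{\nu+1}$ in $t$, with
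\[
\tn F:=\max_{i\le\nu+1}\ \sup|\partial_t^iF|<\infty.
\]
We now fix
\[
c_0=1/(12C_0),\qquad N=\lfloor c_0\eta r\rfloor,\qquad q=\lfloor c_0h\rfloor,\qquad \varepsilon_*=e^{-N}+h^{-\nu}.
\]
By Lemma \ref{lem:pos}, a pseudo-solution satisfies $|\ell(p)|\le5T\|p\|_X$ on $\Pol(3N,3q)$, and $|\ell^0(p)|,|\ell^T(p)|\le5\|p\|_X$ on $\Pol(3N,0)$. By the Hahn-Banach theorem, these restrictions extend with the same bounds to the continuous functions on $[0,T]\times X$, respectively $X$, that are real in the sense of Section \ref{sec:eq}. Let $\Lambda,\Lambda^0,\Lambda^T$ be any such extensions. They almost solve the Liouville equation, and $\Lambda$ is almost positive.

\begin{lemma}[Calculus]\label{lem:calc}
There is $b_0$ such that the following holds with $\varepsilon=\eta^{-b_0}\varepsilon_*$. Suppose that $\eta T\le1$, $N\ge D+2$, $q\ge\nu+1$, $e^{-N}\le\eta^8$ and $\varepsilon\le1$. Then all test functions $F,G$ satisfy
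\begin{gather}
\big|\Lambda^T(F(T,\cdot))-\Lambda^0(F(0,\cdot))-\Lambda(\partial_tF+\partial_zF\cdot f)\big|\le C\varepsilon\tn F,\label{calc1}\\
|\Lambda(G^2F)|\le5\|F\|_X\,|\Lambda(G^2)|+C\varepsilon\tn G^2\tn F.\label{calc2}
\end{gather}
\end{lemma}

\subsection{Proof of Theorem \ref{thm:main}}

\paragraph{Step 1: parameters.}
Comparing $S(t)z$ with the real vector $S(t)\operatorname{Re}z$ gives $C_2\ge1$ such that $|\im S(t)z|_s\le C_2|\im z|_s$ for $|z|_s\le2R+1$ and $t\le2\tau$. Take $\eta=c_2/\kappa$, with $c_2$ so small that
\begin{equation}\label{eta}
72\,C_2R\eta\le\delta,\qquad(4J+8)\eta\le1.
\end{equation}
This is possible because $J\le C\kappa$. In particular $\eta T\le1$, and $|z|_s\le2R+1$ on $\Nb$. It suffices to bound the left side of \eqref{main} by $Ce^{bT}\varepsilon_*^{1/4}$.

Since $\sum k^{-\beta}<\infty$, the absolute values of the coefficients of $\phi$ in the variables $x$ sum to at most $C$. By Lemma \ref{lem:pos}, $|\ell^T(\phi)|\le C$. We may therefore assume that $\varepsilon_*\le e^{-b'T}$, for a constant $b'$ as large as we wish. Since $\eta,\delta\ge e^{-CT}$, this ensures the hypotheses of Lemma \ref{lem:calc}, as well as
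\[
Rh^{-\beta}<\delta/2,\qquad L:=\lfloor\tfrac12\log(1/\varepsilon_*)\rfloor\ge2.
\]
We choose the extension $\Lambda^0(F)=\int F(P_hz)\,d\mu_0(z)$. Until \eqref{core}, we use only the stability of $\K$ and the following property, which holds with $X^0$ the closure of $P_h\K$:
\begin{equation}\label{carried}
\Lambda^0\text{ acts with norm at most $5$ on functions on a compact set }X^0\subset X\cap\Omega_0.
\end{equation}

\paragraph{Step 2: barriers.}
The set $\{S(t)z:z\in\Nb,\ t\le2\tau\}$ is bounded in $\Hs_1^\C$, say by $\rho-1$. By \eqref{eta}, its points have imaginary part at most $\delta/24$ in $\Hs_1$. We apply Lemma \ref{lem:cut} with this $\rho$ in two ways.
\begin{itemize}
\item For $j<J$, let $V_j$ be the function associated with the set $\Omega_j^{+2\delta}$ and with $v_j$. The bounds of the lemma are then multiplied by $C$. Let $V_J=\phi$.
\item Let $1-W_j$ be the function associated with the set $\Omega_j$ and with $v=1$.
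\end{itemize}
Thus the barrier $W_j$ is almost $0$ on $\Omega_j$ and almost $1$ outside $\Omega_j^{+2\delta}$.

We need two bounds on $E$. Wherever Lemma \ref{lem:cut} applies, $E\le e^{L/4}$. If $z\in X$, then only its high coordinates are complex, so
\[
|\im z|_s^2\le R^2\eta^2\sum_{k>K}k^{-6}\le R^2\eta^3.
\]
With \eqref{eta}, this gives the much better bound
\begin{equation}\label{E0}
E(S(t)z)\le E_0:=e^{L\eta}\quad(z\in X,\ t\le2\tau),\qquad\text{where }E_0^{2J+4}\le e^{L/2}.
\end{equation}

\paragraph{Step 3: time slices.}
Write $F^{[j]}(t,z)=F(S(t_j-t)z)$. For $F$ entire and $0\le t_j-t\le2\tau$, the semigroup property gives
\[
\partial_tF^{[j]}+\partial_zF^{[j]}\cdot f=0\quad\text{on }X.
\]
Also $(F\circ\Phi)^{[j]}=F^{[j+1]}$. For $z\in\Nb$, the time derivatives of $S(t)z$ up to order $\nu+1$ are bounded in $\Hs_1^\C$, by the choice of $s$. The chain rule and Cauchy estimates on balls of radius $\delta/24$ in $\Hs_1^\C$ then give
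\begin{equation}\label{norms}
\tn{\theta V_j^{[j]}}+\tn{\theta W_j^{[j]}}\le C\eta^{-\nu-1}e^{L/4},\qquad
\tn{\theta (W_j^2)^{[j]}}\le C\eta^{-\nu-1}e^{L/2},
\end{equation}
for any function $\theta$ on $[0,T]$ that is supported in $[t_j-2\tau,t_j]$ and bounded by $C$ in $C^{\nu+1}$. Put
\[
\zeta:=\eta^{-1}E_0^4e^{-L}+\eta^{-3\nu-3}e^L\varepsilon.
\]

For $1\le j\le J$, take smooth functions $\psi_j,\tilde\psi_j$ compactly supported in $(t_{j-1},t_j)$, with $\int\psi_j^2=1$, $0\le\tilde\psi_j\le1$, and $\tilde\psi_j=1$ on the support of $\psi_j$. We obtain them by translating and rescaling two fixed functions. Define
\[
\Lambda_0=\Lambda^0,\qquad \Lambda_j(F)=\Lambda(\psi_j^2F^{[j]})\quad(1\le j\le J).
\]
Apply \eqref{calc1} to $\theta F^{[j+1]}$, where $\theta(t)=\int_0^t(\psi_j^2-\psi_{j+1}^2)$ if $1\le j<J$, and $\theta(t)=1-\int_0^t\psi_1^2$ if $j=0$. Apply it also to $\phi^{[J]}\int_0^t\psi_J^2$. By \eqref{norms},
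\begin{equation}\label{transport}
\begin{gathered}
|\Lambda_{j+1}(F)-\Lambda_j(F\circ\Phi)|\le C\zeta\qquad\text{for }F\in\{V_{j+1},W_{j+1}^2\},\quad0\le j<J,\\
|\ell^T(\phi)-\Lambda_J(V_J)|\le C\zeta.
\end{gathered}
\end{equation}

\paragraph{Step 4: the mass outside the tube.}
Let $\omega_0=0$ and $\omega_j=|\Lambda_j(W_j^2)|$ for $j\ge1$. Fix $j<J$, and let $G$ be either $W_{j+1}^2\circ\Phi$ or $V_{j+1}\circ\Phi-V_j$. We claim that
\begin{equation}\label{step}
|\Lambda_j(G)|\le C(E_0^2\omega_j+\zeta).
\end{equation}
Let $Z=\{S(t)z:z\in X,\ t\le\tau\}$. Recall that $\Phi$ maps $\Omega_j^{+2\delta}$ onto $\Omega_{j+1}$ and that $v_{j+1}\circ\Phi=v_j$. Hence Lemma \ref{lem:cut} and \eqref{E0} give
\[
|G|\le CE_0^2\ \text{ on }Z,\qquad |G|\le CE_0^2e^{-L}\ \text{ on }Z\cap\Omega_j^{+2\delta}.
\]
For $j=0$, the claim now follows from \eqref{carried}. For $j\ge1$, we have likewise
\[
|1-W_j^2|\le CE_0^2\ \text{ on }Z,\qquad |1-W_j^2|\le CE_0^2e^{-L}\ \text{ on }Z\setminus\Omega_j^{+2\delta}.
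\]
So $|(1-W_j^2)G|\le CE_0^4e^{-L}$ on all of $Z$. Since $\Lambda$ has norm at most $5/\eta$, we get $|\Lambda_j((1-W_j^2)G)|\le C\zeta$.

For the remaining part, apply \eqref{calc2} to the square of $\psi_jW_j^{[j]}$ multiplied by $\tilde\psi_jG^{[j]}$. With \eqref{norms}, this gives $|\Lambda_j(W_j^2G)|\le CE_0^2\omega_j+C\zeta$, which proves \eqref{step}.

\paragraph{Step 5: conclusion.}
With the first choice of $G$, \eqref{transport} and \eqref{step} give $\omega_{j+1}\le C(E_0^2\omega_j+\zeta)$. Hence $\omega_j\le(CE_0^2)^j\zeta$, with a larger $C$. With the second choice they give
\[
|\Lambda_{j+1}(V_{j+1})-\Lambda_j(V_j)|\le C(E_0^2\omega_j+\zeta).
\]
Moreover $|\Lambda^0(V_0-v_0)|\le C\zeta$ by \eqref{carried}. Summing over $j$ and using \eqref{E0},
\[
|\ell^T(\phi)-\Lambda^0(v_0)|\le C^JE_0^{2J}\zeta\le C^J\eta^{-b_1}\big(e^{-L/2}+e^{3L/2}\varepsilon_*\big).
\]
By the choice of $L$, we conclude that
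\begin{equation}\label{core}
|\ell^T(\phi)-\Lambda^0(v_0)|\le Ce^{bT}\varepsilon_*^{1/4}.
\end{equation}
Finally, $v_0=\phi\circ S(T)$ has derivative at most $C/\delta$ on $\Omega_0$. Therefore $|\Lambda^0(v_0)-\int v_0\,d\mu_0|\le Ch^{-\beta}/\delta$, and \eqref{main} follows. \qed

\section{Sharpness and the Lyapunov exponent}\label{sec:sharp}

Our lower bounds come from pairs of initial measures with the same moments up to degree $r$. They therefore apply to every method that uses only these moments.

\subsection{The Allen-Cahn equation}

Let $a>0$ and $f(y)=\Delta y+a(y-y^3)$, which is quasi-dissipative in $L^2$ with constant $a$. Take $R\ge1$ and $\K=\{xe_1:x\in[-1,1]\}$, where $e_1$ is the constant function. By Section \ref{sec:rd}, Theorem \ref{thm:main} applies with this $a$.

\begin{theorem}\label{thm:ac}
Let $\phi(z)=z_1^2$. For all $T,r,h$ there are a probability measure $\mu_0$ on $\K$ and a pseudo-solution of degree $(r,h)$ issued from $\mu_0$ such that
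\[
\Big|\ell^T(\phi)-\int\phi\circ S(T)\,d\mu_0\Big|\ge\frac{\tanh(aT/2)^{r/2+1}}{\sinh(aT)}.
\]
Consequently, for $\epsilon\le e^{-2aT}$ and large $h$, the least degree that guarantees accuracy $\epsilon$ for all $\mu_0$ on $\K$ lies between two constant multiples of $e^{aT}\log(1/\epsilon)$.
\end{theorem}

\begin{proof}
Let $\mathsf T_i$ be the Chebyshev polynomials, and let $\sigma$ be the arcsine probability measure on $[-1,1]$. Solving the scalar equation and expanding the Poisson kernel gives
\[
\phi(S(T)(xe_1))=\frac{e^{2aT}x^2}{1+(e^{2aT}-1)x^2}=\text{const}-\sum_{i\ge1}\frac{(-\tanh(aT/2))^i}{\sinh(aT)}\,\mathsf T_{2i}(x).
\]
Take $i=\lfloor r/2\rfloor+1$. The probability measures $\mu^\pm=(1\pm\mathsf T_{2i})\sigma$ have the same moments up to degree $r$. So the statistical solution starting at $\mu^-$ yields a pseudo-solution issued from $\mu_0=\mu^+$. The two expectations differ by $\tanh(aT/2)^i/\sinh(aT)$.

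Accuracy $\epsilon\le e^{-2aT}$ thus requires $\tanh(aT/2)^{r/2+1}\le\sqrt\epsilon$. Since $-\log\tanh(aT/2)\le Ce^{-aT}$, this gives the lower bound on $r$. The upper bound follows from Theorem \ref{thm:main}.
\end{proof}

On this example, Carleman truncation returns the Taylor polynomials of the rational function above. At $x=1$ they diverge as soon as $e^{2aT}>2$.

\subsection{Equations with a global attractor}

Assume that the flow is globally defined on $\Hs$, and that bounded sets have bounded orbits, in $\Hs$ and in $\Hs_\beta$. Assume that there is a compact invariant set $\Att\subset\Hs$ that attracts bounded sets, with
\[
\sup_{z\in\Att}\big(|z|_\beta+\|S'(1,z)\|_{\Hs\to\Hs_\beta}\big)<\infty.
\]
These properties are classical for the Allen-Cahn equation, the one-dimensional Kuramoto-Sivashinsky equation with zero mean, and the two-dimensional Navier-Stokes equations \cite{t97}. The maximal Lyapunov exponent is
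\[
\lambda:=\lim_{t\to\infty}\frac1t\log\sup_{z\in\Att}\|S'(t,z)\|.
\]
By subadditivity, this limit is also the infimum over $t>0$.

Let $\Y_0=\{|z|_\beta\le R_0\}$ with $R_0\ge1+\sup_\Att|z|_\beta$, and choose $R$ so that $\Y$ contains the orbits of $\Y_0$. We compare two degrees.
\begin{itemize}
\item $r(T,\epsilon)$ is the least $r$ such that, for all large $h$, the left side of \eqref{main} is at most $\epsilon$ for all $\mu_0$ on $\Y_0$, all pseudo-solutions issued from $\mu_0$, and all linear observables.
\item $r_*(T,\epsilon)$ is the least $r\ge1$ such that any two probability measures on $\Y_0$ with the same moments up to degree $r$ have means at time $T$ within $2\epsilon$ of each other.
\end{itemize}
The first is the degree used by the hierarchy. The second is a lower bound for any closure. In particular $r_*\le r$, since measures with the same moments have the same pseudo-solutions.

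\begin{theorem}\label{thm:lyap}
For every $\vartheta>0$,
\[
\lim_{T\to\infty}\frac{\log r(T,e^{-\vartheta T})}{T}=\lim_{T\to\infty}\frac{\log r_*(T,e^{-\vartheta T})}{T}=\max(\lambda,0).
\]
\end{theorem}

\begin{proof}
Here constants may also depend on $\vartheta$. Let $a>\max(\lambda,0)$, and choose $t_0$ with $\sup_\Att\|S'(t_0,\cdot)\|<e^{at_0}$. By continuity and compactness, $\|S'(t_0,\cdot)\|\le e^{at_0}$ on a uniform neighborhood of $\Att$. After a fixed time, all orbits of $\Y_0$ remain in this neighborhood. Along these orbits, $S'(t,\cdot)$ is bounded for bounded $t$. By the chain rule, $\Y_0$ is $(a,M)$-stable on every horizon, with the same $M$. Theorem \ref{thm:main} gives $r(T,e^{-\vartheta T})\le CTe^{aT}$, which proves the upper bound.

For the lower bound we may assume $\lambda>0$. Fix $a\in(\lambda,\lambda+\vartheta/2)$. There are $z\in\Att$ and a unit vector $\xi$ with $|S'(T+1,z)\xi|\ge e^{\lambda T}$. Put $z'=S(1)z$ and $\xi'=S'(1,z)\xi/C$, with $C$ such that $|\xi'|_\beta\le1$. Then $z'+x\xi'\in\Y_0$ for $x\in[-1,1]$. For a suitable linear observable $\phi$, the function
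\[
u(x)=\phi(S(T)(z'+x\xi'))
\]
satisfies $u'(0)\ge ce^{\lambda T}$ and $|u|\le R$ on $[-1,1]$.

By Lemma \ref{lem:tube}, $u$ is holomorphic and bounded by $C$ on the disc of radius $\delta=c_1e^{-aT}$. Hence $u'(0)\le C/\delta$, and $|u(x)-u(0)-u'(0)x|\le Cx^2/\delta^2$ for real $|x|\le\delta/2$. At the point $x_0=c_3u'(0)\delta^2$, with $c_3$ small, we get
\[
u(x_0)-u(0)\ge u'(0)x_0/2,\qquad 0<x_0\le\delta/2.
\]

Let $\epsilon=e^{-\vartheta T}$ and $r_*=r_*(T,\epsilon)$. A signed measure on $[-1,1]$ of total variation one that annihilates the polynomials of degree at most $r_*$ is half the difference of two probability measures with the same moments up to that degree. It therefore integrates $u$ to at most $\epsilon$. By duality, there is a polynomial $p$ of degree at most $r_*$ with $|u-p|\le\epsilon$ on $[-1,1]$. Bernstein's inequality gives $|p'|\le2(R+1)r_*$ on $[-\frac12,\frac12]$, so
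\[
u'(0)x_0/2\le2(R+1)r_*x_0+2\epsilon.
\]
Now $u'(0)x_0\ge ce^{-2(a-\lambda)T}$, which exceeds $8\epsilon$ for large $T$. Then $r_*\ge u'(0)/(8R+8)\ge ce^{\lambda T}$.
\end{proof}

\section{Optimization over the initial data}\label{sec:opt}

Let $\Y_0=\{|z-z^0|_\beta\le R_0\}\subset\Y$ be a ball whose solutions stay in $\Y$. Consider the non-convex problem
\[
\phi^*:=\max_{z\in\Y_0}\phi(S(T)z).
\]
Let $Q^0(r)$ be the cone defined like $Q(r)$ for the ball $P_h\Y_0$. Let $\phi_{r,h}$ be the supremum of $\ell^T(\phi)$ over all pseudo-solutions of degree $(r,h)$ with $\ell^0\ge0$ on $Q^0(r)$. The initial moments are now unknowns.

\begin{theorem}\label{thm:opt}
If the cube $\B_0=\{z:|z_k-z^0_k|\le R_0k^{-\beta}\text{ for all }k\}$ is $(a,M)$-stable on $[0,T]$, then
\[
-Ch^{-\beta}\le\phi_{r,h}-\phi^*\le C\frac{\kappa^2}{r^2}+Ce^{bT}\Big(e^{-cr/\kappa}+h^{-\nu/4}\Big).
\]
\end{theorem}

\begin{proof}
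The lower bound follows from Section \ref{sec:rel}, applied to an optimal trajectory. For the upper bound, take $\K=\B_0$, and choose the parameters as in Step 1 above. Again we may assume that $\varepsilon_*\le e^{-b'T}$.

\emph{Reduction to a static problem.} Define $X^0$ and $U^0$ like $X$ and $U$, but in the coordinates $x_k=k^\beta(z_k-z_k^0)/R_0$, which we use in the rest of this proof. This change of coordinates preserves $\Pol(N,0)$. Since $|z^0|_\beta+R_0\le R$, we have $X^0\subset X$. By \eqref{eta} and $Rh^{-\beta}<\delta/2$, the set $U^0$ lies in $\Omega_0$, even if $\eta$ is doubled in its definition.

Lemma \ref{lem:pos} for the ball $P_h\Y_0$ and the Hahn-Banach theorem provide an extension $\Lambda^0$ satisfying \eqref{carried}. So \eqref{core} holds. Let $p=\Pi v_0$, with $\Pi$ given by Lemma \ref{lem:app} on $U^0$. Then
\[
\ell^T(\phi)\le\ell^0(p)+Ce^{bT}\varepsilon_*^{1/4},\qquad p^*:=\max_{P_h\Y_0}p\le\phi^*+Ce^{-N}+Ch^{-\beta}/\delta.
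\]
It remains to show that $\ell^0(p)\le p^*+C/(\eta r)^2$.

\emph{A certified Taylor bound.} Cauchy estimates on the doubled domain and Lemma \ref{lem:app} give
\[
\|\partial_{x_i}\partial_{x_k}p\|_{X^0}\le C\eta^{-2}i^{-3}k^{-3}.
\]
For low indices we have used $(\eta K^3)^2e^{-N}\le C$. Fix $\bar x$ in the real unit ball and put $\xi=x-\bar x$. Taylor's formula with integral remainder reads
\[
p(x)=p(\bar x)+\nabla p(\bar x)\cdot\xi+\sum_{i,k}p_{ik}(x)\xi_i\xi_k,\qquad p_{ik}\in\Pol(N,0).
\]
Since $X^0$ is convex, Lemma \ref{lem:pos} gives $B_{ik}\pm p_{ik}\in Q^0(r/4)$, with $B_{ik}=C\eta^{-2}i^{-3}k^{-3}$. We use the identity
\[
(B_{ik}+p_{ik})(u-u')^2+(B_{ik}-p_{ik})(u+u')^2=2B_{ik}(u^2+u'^2)-4p_{ik}uu'
\]
with $u=(k/i)^{3/4}\xi_i$ and $u'=(i/k)^{3/4}\xi_k$. Summing over $i$ and $k$ gives
\begin{equation}\label{taylor}
p(\bar x)+\nabla p(\bar x)\cdot\xi+C\eta^{-2}\sum_kk^{-9/2}\xi_k^2-p\ \in\ Q^0(r/2).
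\end{equation}

\emph{Conditioning.} Let $d_k=1+\lfloor rk^{-3/2}/24\rfloor$. For $y\in[-1,1]^h$, define
\[
\ell_y(\cdot)=\ell^0\Big(\prod_k\Theta_{d_k}(x_k,y_k)\ \cdot\Big),
\]
where $\Theta_n$ is the Jackson kernel recalled in \eqref{jackson}. The product lies in $Q^0(r/4)$, because $\sum_k2(d_k-1)\le r/4$. So $\ell_y\ge0$ on $Q^0(r/2)$, and $\int\ell_y\,d\sigma^{\otimes h}(y)=\ell^0$.

Let $\bar x=\ell_y(x)/\ell_y(1)$, which lies in the unit ball by the Cauchy-Schwarz inequality. If $\ell_y(1)=0$, then $\ell_y$ vanishes on quadratic polynomials, and we take $\bar x=0$. The mean minimizes the quadratic deviation, so \eqref{taylor} gives
\[
\ell_y(p)\le p^*\ell_y(1)+C\eta^{-2}\sum_kk^{-9/2}\ell_y\big((x_k-y_k)^2\big).
\]
Integrate in $y$. The term $\ell_y((x_k-y_k)^2)$ becomes $\ell^0$ applied to a polynomial in $x_k$ alone, which is at most $C_1/d_k^2$ on $[-1,1]$ by \eqref{jackson}. By the Markov-Luk\'acs theorem, its value is at most $C_1/d_k^2\le Ck^3/r^2$. Since $\sum k^{-3/2}<\infty$, we obtain $\ell^0(p)\le p^*+C/(\eta r)^2$.
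\end{proof}

\section{Conclusion}\label{sec:concl}

Positivity closes the moment equations of a semilinear polynomial PDE at an exponential rate, whatever the strength of the nonlinearity. The factor $e^{aT}$, which bounds the growth of the Wasserstein distance in \cite{chms24}, also governs the algebraic degree. For equations with a smooth global attractor, no closure based on the initial moments has a smaller growth exponent than the moment-SOS hierarchy.

The results have limits. We have not optimized the smoothness exponent $\beta$, the rate in $h$, the prefactor $e^{bT}$, or the factor $T^2$ for $a=0$. We do not claim that the rate $r^{-2}$ of Theorem \ref{thm:opt} is sharp. The initial measure must have bounded support, so Gaussian data have to be truncated first. Quasilinear equations and general time-dependent controls are not covered, because their flows or value functions need not be analytic.

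\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem:tube}}

Let $y_j=\Phi^j(y_0)$ with $y_0\in\K$. Consider a complex sequence with $|z_0-y_0|\le7\delta$ and $|z_{j+1}-\Phi(z_j)|\le7\delta$. Put $\Delta_j=|z_j-y_j|$ and $\Gamma_j=\sum_{i=0}^je^{a\tau i}$.

The second derivative of $\Phi$ is bounded by some $C_3\ge1$ on the ball of radius $M+1$. As long as $\Delta_i\le1$ for $i<j$, stability and the discrete Duhamel formula give
\[
\Delta_j\le7M\delta\,\Gamma_j+C_3M\sum_{i<j}e^{a\tau(j-i)}\Delta_i^2.
\]
We have $e^{a\tau(j-i)}\Gamma_i\le\Gamma_j$ and $\sum_{i\le J}\Gamma_i\le C\kappa$. Choose $c_1$ so that $28C_3M^2\delta\sum_{i\le J}\Gamma_i\le1$. By induction, $\Delta_j\le14M\delta\,\Gamma_j\le1$ for all $j\le J$.

Every point of $\Omega_j^{+6\delta}$ is the term $z_j$ of such a sequence, and we can continue the sequence by exact iterates of $\Phi$. These iterates stay in the ball of radius $M+1$, where $\Phi$ is holomorphic and $|\phi|\le C$. \qed

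\subsection*{Proof of Lemma \ref{lem:cut}}

Choose $n\ge12\rho/\delta$. Let $\mathcal G$ be the centered Gaussian density on $P_n\Hs=\R^n$ with independent coordinates of variances $\delta^2/(64Lk^2)$, extended to an entire function. If $u\in\R^n\cap\Omega^{+\delta}$, let $v_u$ be the Taylor polynomial of $v$ at $u$ of degree $L-1$, a polynomial on $\Hs^\C$. For other $u\in\R^n$, let $v_u=0$. Define
\[
V(z)=\int_{\R^n}\mathcal G(P_nz-u)\,v_u(z)\,du.
\]
Put $\theta=|z-u|/\delta$. Cauchy estimates on the ball of radius $3\delta$ about $u$ give
\[
|v_u(z)|\le\tfrac32\max(1,\theta^L),\qquad |v_u(z)-v(z)|\le\tfrac32\,3^{-L}\ \text{ if }u\in\Omega^{+\delta},\ \theta<1.
\]
In particular $V$ is real and entire.

Let $z$ be as in the statement and $x=P_n\operatorname{Re}z$. Then $|z-x|\le\delta/6$ and $|\mathcal G(P_nz-u)|\le E(z)\,\mathcal G(x-u)$. A standard normal variable has $L$-th moment at most $L^{L/2}$. By Minkowski's inequality,
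\[
\Big(\int|u|^L\mathcal G(u)\,du\Big)^{1/L}\le\frac\delta8\Big(\sum_kk^{-2}\Big)^{1/2}\le\frac\delta6,
\qquad\text{so}\qquad\int\theta^L\,\mathcal G(x-u)\,du\le3^{-L}.
\]
The first bound follows. If $z\notin\Omega^{+2\delta}$, then $\theta\ge1$ whenever $v_u\ne0$, which gives the third bound. If $z\in\Omega$, then $\theta<1$ implies $u\in\Omega^{+\delta}$. Hence $|v_u(z)-v(z)|\le\frac32\,3^{-L}+\frac52\theta^L$ for all $u$. Since $\int\mathcal G(P_nz-u)\,du=1$, the second bound follows. \qed

\subsection*{Proof of Lemma \ref{lem:pos}}

The polynomial $1-x_k^2$ equals $\chi_1/R^2$ plus a sum of squares of linear forms. By the Markov-Luk\'acs theorem, a polynomial in $x_k$ of degree $n$ that is nonnegative on $[-1,1]$ therefore lies in $Q(2n,0)$. Likewise, a polynomial in $t$ of degree $n$ that is nonnegative on $[0,T]$ lies in $Q(0,2n)$. We also use the product rule
\begin{equation}\label{prod}
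2(BB'\pm pp')=(B+p)(B'\pm p')+(B-p)(B'\mp p').
\end{equation}
By induction, it gives $1\pm x^\alpha\in Q(2|\alpha|,0)$. Everything in this proof holds equally without the variables $t$ and $w$.

For each $n\ge1$, Jackson's kernel is an even nonnegative trigonometric polynomial $\mathsf k_n$ of degree less than $n$ and of mean one, whose second moment on $[-\pi,\pi]$ is at most $C_1/n^2$ \cite{dl93}. Define
\[
\Theta_n(\cos\theta,\cos\theta')=\tfrac12\big(\mathsf k_n(\theta-\theta')+\mathsf k_n(\theta+\theta')\big).
\]
This is a polynomial of degree less than $n$ in each variable. For $x,y\in[-1,1]$ and the arcsine measure $\sigma$,
\begin{equation}\label{jackson}
\Theta_n(x,y)\ge0,\qquad\int\Theta_n(x,y)\,d\sigma(y)=1,\qquad\int(x-y)^2\Theta_n(x,y)\,d\sigma(y)\le\frac{C_1}{n^2}.
\end{equation}
The integral operator with kernel $\Theta_n$ is diagonal in the Chebyshev basis. On polynomials of degree at most $n'$, it differs from the identity by at most $C_1n'^2/(2n^2)$ in the supremum norm. This follows from Bernstein's inequality for the second derivative of $p(\cos\theta)$.

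For a low variable $x_k$, use the order $\lceil\sqrt{2C_1}\,kn_k\rceil$. The operator is then invertible on polynomials of degree at most $n_k$, and its inverse has norm at most $(1-1/(4k^2))^{-1}$. For $t$, rescaled to $[-1,1]$, use the order $1+\lfloor\sqrt{2C_1}\,q\rfloor$, for which the inverse has norm at most $4/3$. Apply these inverses one variable at a time. By Wallis' formula, their product has norm at most $\frac43\cdot\frac\pi2\le\frac52$.

Let $p\in\Pol(N,q)$ depend only on $t$ and the low variables. By the above, $p$ is the image under the product kernel of a polynomial $\tilde p$ with $|\tilde p|\le\frac52\|p\|_X$ on the cube. So $\frac52\|p\|_X\pm p$ is an integral of products of kernels against a nonnegative polynomial weight. Gaussian quadrature turns this integral into a finite sum with nonnegative coefficients. Since
\[
\sum_{k\le K}kn_k\le CN(K^2+1/\eta)\le CN/\eta,
\]
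we obtain $\frac52\|p\|_X\pm p\in Q(CN/\eta,Cq)$, with $C$ absolute.

In general, write $p=\sum_\alpha p_\alpha x^\alpha$, where $x^\alpha$ runs over the monomials in the high variables. Cauchy's inequalities on the polydisc give
\[
\sum_\alpha\|p_\alpha\|_X\le\|p\|_X\prod_{k>K}\Big(1-\frac3{\eta k^3}\Big)^{-1}\le2\|p\|_X,
\]
because $\sum_{k>K}3/(\eta k^3)\le3/(2\eta K^2)\le\frac12$. Apply \eqref{prod} to each term $p_\alpha x^\alpha$ and sum. \qed

\subsection*{Proof of Lemma \ref{lem:app}}

Write $x=(x',x'')$ and $\alpha=\alpha'+\alpha''$ for the low and high parts, and similarly $U=U'\times U''$ and $X=X'\times X''$. Let $\Pi'$ truncate the Chebyshev series at degree $n_k$ in each low variable. Let $\mathcal T_i$ truncate the Taylor series in $x''$ at total degree $i$. Set $\Pi=\Pi'\mathcal T_{2N}$. With $G=\partial^{\alpha''}F$ and $\mathcal T=\mathcal T_{2N-|\alpha''|}$,
\[
\partial^\alpha(F-\Pi F)=\partial^{\alpha'}(G-\mathcal TG)+\partial^{\alpha'}(I-\Pi')\mathcal TG.
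\]
For $x\in U'\times X''$, the function $u\mapsto G(x',ux'')$ is holomorphic for $|u|<3$. So $|G-\mathcal TG|\le C9^{-N}\|G\|_U$ and $|\mathcal TG|\le2\|G\|_U$ on $U'\times X''$. By Cauchy estimates, the first term is at most $C\eta^{-2}9^{-N}\|G\|_U$ on $X$.

Put $\eta_k=\frac12\min(1,\eta k^3)$, so that $n_k\eta_k\ge4N$. The cosine maps the strip $|\im\theta|\le\eta_k$ into the $k$-th factor of $U$. A holomorphic function bounded by one on this factor therefore has Chebyshev coefficients at most $2e^{-i\eta_k}$. By Markov's inequality, the truncation error and its first two derivatives are bounded on $[-1,1]$ by
\[
\sum_{i>n_k}2i^4e^{-i\eta_k}\le C\eta^{-5}e^{-2N}=:\epsilon_0.
\]
Write each truncation as the identity plus its error, and expand the product over the low variables. Each resulting operator acts on a single variable, so the norm bounds multiply. Derivatives falling on identity factors cost at most $C\eta^{-2}$ in total. The second term is thus at most
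\[
C\eta^{-2}\big((1+\epsilon_0)^K-1\big)\|G\|_U\le C\eta^{-8}e^{-2N}\|G\|_U,
\]
where we used $K\le3\eta^{-1/2}$ and $K\epsilon_0\le C$. Since $e^{-N}\le\eta^8$, both terms are at most $Ce^{-N}\|G\|_U$. \qed

\subsection*{Proof of Lemma \ref{lem:calc}}

Every $z\in U$ is within distance $R\eta(\sum k^{-2})^{1/2}<2R\eta$ of $\B$ in $\Hs^\C_{\beta-4}$, and hence in $\Hs_s^\C$. Therefore, on $U$ and for $i\le\nu+1$,
\begin{equation}\label{cauchy}
|f(z)|_{s+\nu}\le C,\qquad|\partial_t^i\partial_zF\cdot\xi|\le C\eta^{-1}\tn F\,|\xi|_s.
\end{equation}

By Jackson's theorem \cite{dl93}, applied to $u'$ and followed by an integration, there is a real linear operator $\mathcal J$ into the polynomials of degree at most $q$ such that
\[
\|u-\mathcal Ju\|_{C^1[0,T]}\le CT^{\nu+1}q^{-\nu}\|u\|_{C^{\nu+1}[0,T]}.
\]
Put $\hat F=\mathcal J\Pi F\in\Pol(N,q)$. The operator $\Pi$ commutes with $\partial_t$, and $\mathcal J$ commutes with $\partial_{z_k}$. Apply Lemma \ref{lem:app} to the functions $\partial_t^iF$. For a low index, passing from $\partial_{x_k}$ to $\partial_{z_k}$ costs a factor $k^\beta/R\le C\eta^{-\beta/2}$. For a high index, the derivative appears on both sides of the estimate, so we can use \eqref{cauchy} directly. Since $T\le1/\eta$, for $b_0$ large enough we obtain
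\begin{equation}\label{hat}
\|F-\hat F\|_X+\|\partial_t(F-\hat F)\|_X+\max_{k\le h}k^{-s}\|\partial_{z_k}(F-\hat F)\|_X\le C\eta\,\varepsilon\tn F.
\end{equation}

To prove \eqref{calc2}, note that $\hat G^2(5\|\hat F\|_X\pm\hat F)\in Q(r,h)$ by Lemma \ref{lem:pos}. Thus $|\ell(\hat G^2\hat F)|\le5\|\hat F\|_X\,\ell(\hat G^2)$. Both polynomials lie in $\Pol(3N,3q)$, where $\ell=\Lambda$. Removing the hats costs at most $C\varepsilon\tn G^2\tn F$, by \eqref{hat}, $\varepsilon\le1$ and $\|\Lambda\|\le5/\eta$.

To prove \eqref{calc1}, insert $\hat F$ in \eqref{liou}. This is allowed because its degree in $z$ is at most $C_0N/\eta\le r-D$. The polynomial $\partial_t\hat F+\sum_{k\le h}\partial_{z_k}\hat F\,f_k$ lies in $\Pol(3N,3q)$. By \eqref{cauchy} and \eqref{hat}, it differs on $X$ from $\partial_tF+\partial_zF\cdot f$ by at most
\[
C\eta\,\varepsilon\tn F\Big(1+\sum_kk^s|f_k|\Big)+C\eta^{-1}\tn F\,|f-P_hf|_s\le C\eta\,\varepsilon\tn F.
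\]
Here we used $\sum_kk^s|f_k|\le C|f|_{s+1}$ and $|f-P_hf|_s\le h^{-\nu}|f|_{s+\nu}$.

For the residual, we have $R\pm w_k\in Q(2,0)$. So \eqref{prod} and Lemma \ref{lem:pos} give
\[
|\ell(w_k\partial_{z_k}\hat F)|\le5RT\|\partial_{z_k}\hat F\|_X\le C\eta^{-2}k^s\tn F.
\]
The residual therefore contributes at most $C\eta^{-2}h^{m-\beta+s+1}\tn F\le C\varepsilon\tn F$. The boundary terms are controlled by \eqref{hat}. This proves \eqref{calc1}. \qed

\end{document}
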